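# Biased Over-the-Air Federated Learning in Large Cells: The β/4 Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air (OTA) federated learning (FL) can suppress receiver noise by giving more weight to devices with stronger channels, at the price of a model bias. Existing analyses bound this bias for the worst assignment of data to devices. We ask whether it averages out when many devices are placed at random, independently of their data. For the minimum noise variance pre-scalers of Abrar and Michelusi, it does so exactly when the path loss exponent satisfies $\beta\le4$. For least squares with $\beta>4$, we prove a sharp floor on the test error that holds for every feature distribution and is independent of the number of devices. For high-dimensional Gaussian features we find the whole learning curve. Its decay slows down at $\beta=2$, and its limit is $\max\{1,\beta/4\}$ times the optimal test error. Finally, we show that capping the strongest devices gives the best asymptotic trade-off between bias and receiver noise.

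## I. Introduction

In federated learning (FL), $N$ devices train a shared model through a parameter server (PS) without uploading their data. With $f_m$ denoting the local objective of device $m$, the target is

$$\mathbf w^*=\arg\min_{\mathbf w\in\mathbb R^d}\ \frac1N\sum_{m\in[N]}f_m(\mathbf w).\tag{P}$$

Over-the-air (OTA) computation lets all devices send their gradients at once, so the duration of a round does not grow with $N$ [1]. This makes it attractive for large cells, where the path losses also differ the most.

Abrar and Michelusi [2] showed that OTA-FL with truncated channel inversion minimizes a reweighted objective $\sum_m p_mf_m$. They proposed a zero-bias design, which is limited by the weakest device, and a minimum noise variance design, which is biased. The latter learned fastest in their ten-device experiment. Their later works [3], [4] optimize the trade-off numerically, and [5] removes the bias by changing the protocol.

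The bias bounds in this line of work involve $N\sum_m(p_m-1/N)^2$ or larger quantities. For the minimum noise variance design, these bounds do not vanish as the cell fills up. They therefore leave open whether the bias itself vanishes. One might expect it to, since location need not be related to data and small-scale fading does average out over many devices [6].

In this paper, we show that the answer is decided by the path loss exponent $\beta$, and we compute the cost in test error for least squares with $n$ samples per device and label noise variance $\sigma^2$. Our first main result holds for every feature distribution. If $\beta>4$ and the local feature matrices have full rank, the expected excess test error is at least $\sigma^2(1-4/\beta)\min\{1,d/n\}$, however many devices take part. This constant is sharp. Our second main result is the exact learning curve for high-dimensional Gaussian features. For $2<\beta<4$ the excess error decays as the power $4/\beta-1$ of the amount of data, instead of the first power. For $\beta>4$ the test error stops at $\sigma^2\beta/4$.

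Several earlier ideas are relevant. Normalized heavy-tailed weights have a Poisson–Dirichlet limit [7], which is known to describe received power fractions in Poisson networks [8]. The limit in our preliminary Proposition 1 belongs to this classical theory. Mourtada [9] proved a distribution-free lower bound for *unweighted* least squares, which vanishes with the sample size. To our knowledge, Theorem 1 is the first such bound for power-law weights.

Fixed-point formulas like that of Proposition 2 are known for weighted regression in the proportional regime [10] and for ridge regression with general spectra [11]. We need one that is uniform in the weights, and derive it with the method of [12]. The constant $\beta/4$ parallels *tempered overfitting* [13], where kernel eigenvalues $i^{-a}$ lead to test error $a\sigma^2$. Here the power law lies in the sample weights, and samples far outnumber parameters.

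*Notation:* $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. We write $x\sim y$ for $x/y\to1$ when comparing numbers, and use $o_P$, $O_P$ for orders in probability.

## II. System Model and Over-the-Air FL

### A. Over-the-air transmission over a fading MAC

We use the scheme of [2] on a fading multiple access channel (MAC). Device $m$ has a Rayleigh channel $h_{m,t}\sim\mathcal{CN}(0,\Lambda_m)$ and a pre-scaler $\gamma_m$. It inverts its channel when $|h_{m,t}|\ge\gamma_mG_{\max}/\sqrt{dE_s}$ and is silent otherwise. Here $E_s$ is the energy per sample and $G_{\max}$ is the gradient bound. The mean received signal is $\sum_m\alpha_m\nabla f_m(\mathbf w_t)$, where

$$\alpha_m=\gamma_m\exp\Big(-\frac{\gamma_m^2G_{\max}^2}{d\Lambda_mE_s}\Big)\le\tilde\alpha_m\triangleq\sqrt{\frac{d\Lambda_mE_s}{2eG_{\max}^2}}.\tag{1}$$

Every value in $(0,\tilde\alpha_m]$ is attained by some $\gamma_m$. The PS divides by $\alpha=\sum_m\alpha_m$, which leaves receiver noise of variance $dN_0/\alpha^2$, and takes a gradient step. On average it descends

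$$\tilde F(\mathbf w)=\sum_{m\in[N]}p_mf_m(\mathbf w),\qquad p_m=\alpha_m/\alpha.\tag{2}$$

We study the minimizer $\tilde{\mathbf w}$ of $\tilde F$, taking the one of least norm if there are several. Its error is what remains after training has averaged out the fading and the receiver noise.

### B. Biased OTA-FL in a random cell

As in the experiment of [2], the devices are independent and uniform in a disc of radius $r_{\max}$ around the PS. A device at distance $r_m$ has $\Lambda_m\propto r_m^{-\beta}$.

The *minimum noise variance design* sets $\alpha_m=\tilde\alpha_m$. Whatever the values of $E_s$, $G_{\max}$ and $r_{\max}$, it gives

$$p_m=\frac{a_m}{\sum_ka_k},\qquad a_m=\Big(\frac{r_m}{r_{\max}}\Big)^{-\beta/2}.$$

The $a_m$ are i.i.d., with

$$\Pr(a>x)=x^{-\theta}\quad(x\ge1),\qquad\theta\triangleq4/\beta .$$

In particular $1/\mathbb E[a]=(1-1/\theta)_+$.

One identity will be used repeatedly. For $s>0$, the function $\ell=a/(a+s)$ satisfies $a\,d\ell/da=\ell(1-\ell)$. Integration by parts therefore gives

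$$\mathbb E[\ell(1-\ell)]=\theta\Big(\mathbb E[\ell]-\frac1{1+s}\Big).\tag{3}$$

## III. Bias Analysis and Pre-Scaler Design

We use the following assumptions.

**Assumption 1.** The positions are independent of the data.

**Assumption 2.** Device $m$ holds features $X_m\in\mathbb R^{n\times d}$ and labels $\mathbf y_m=X_m\mathbf w^\circ+\boldsymbol\varepsilon_m$, and $f_m(\mathbf w)=\frac1{2n}\|\mathbf y_m-X_m\mathbf w\|^2$. The matrices $X_m$ are i.i.d., and $\Sigma=\mathbb E[X_1^TX_1]/n$ is finite and positive definite. The vectors $\boldsymbol\varepsilon_m\sim\mathcal N(0,\sigma^2I_n)$, with $\sigma>0$, are independent of each other and of the features.

**Assumption 3.** The rows of $X_m$ are i.i.d. $\mathcal N(0,\Sigma)$.

Assumption 2 allows arbitrary dependence among the rows of one device. For example, each device may first draw its own feature distribution. The test error on a fresh device is

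$$\mathcal E(\mathbf w)=\sigma^2+(\mathbf w-\mathbf w^\circ)^T\Sigma(\mathbf w-\mathbf w^\circ).$$

Since $\mathbf w^*\to\mathbf w^\circ$ as $N\to\infty$, any excess error that persists in $\tilde{\mathbf w}$ is model bias.

### A. Main results

This subsection concerns the minimum noise variance design. We first locate the threshold in the strongly convex setting of [2].

**Proposition 1.** *Let $f_1,\dots,f_N$, $N\ge2$, be any fixed $\mu$-strongly convex, $L$-smooth objectives, and let $\kappa^2=\frac1N\sum_m\|\nabla f_m(\mathbf w^*)\|^2$. Put $q_N=\mathbb E\sum_mp_m^2$ and $v_N=(Nq_N-1)/(N-1)$. Then, over the random placement,*

$$\frac{\kappa^2}{L^2}v_N\le\mathbb E\|\tilde{\mathbf w}-\mathbf w^*\|^2\le\frac{\kappa^2}{\mu^2}v_N ,$$

*and both $q_N$ and $v_N$ tend to $(1-4/\beta)_+$.*

The upper bound is $N-1$ times smaller than the mean of the worst-case bound $(N\kappa^2/\mu^2)\sum_m(p_m-1/N)^2$.

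Proposition 1 says little when devices hold fewer samples than there are features, as in [2], because local strong convexity then comes only from a regularizer. In that regime a nearby device constrains only a few directions of the model, so one could hope that a large model escapes the bias. The next theorem rules this out.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $n$ and $d$ fixed.*

*(a) If $\beta\le4$, then $\tilde{\mathbf w}\to\mathbf w^\circ$ in probability as $N\to\infty$.*

*(b) If $\beta>4$, then $\tilde{\mathbf w}$ converges in distribution to a random vector $\tilde{\mathbf w}_\infty$, and*

$$\mathbb E[\mathcal E(\tilde{\mathbf w}_\infty)]\ \ge\ \underbrace{\sigma^2}_{\text{optimal error}}+\underbrace{\sigma^2\Big(1-\frac4\beta\Big)\frac{\mathbb E[\operatorname{rank}X_1]}{n}}_{\text{bias floor}}.\tag{4}$$

*The same bound holds for $\tilde{\mathbf w}$ at every finite $N$ for which the features of $N-1$ devices span $\mathbb R^d$ almost surely.*

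*(c) For all $n$, $d$ and $\beta>4$, equality holds in (4) for some feature law with $\operatorname{rank}X_1=\min\{n,d\}$.*

*(d) In the worst case over $\mathbf w^\circ$, the bounds in (b) hold for every estimator that depends on the labels only through the function $\nabla\tilde F$.*

By part (d), regularizing $\tilde F$ or stopping its gradient descent early does not remove the floor. For Gaussian features we can compute the error exactly.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $d/n\to\infty$ and that the number of samples per parameter $Nn/d$ tends to $\rho\in(1,\infty]$. Then $\mathcal E(\tilde{\mathbf w})/\sigma^2\to R_\beta(\rho)$ in probability, where*

$$R_\beta(\infty)=\max\{1,\beta/4\},\tag{5}$$

*and, for finite $\rho$,*

$$R_\beta(\rho)=\frac\beta4\cdot\frac{1+s}{1+s-\rho},\qquad\text{with $s>0$ given by}\quad\int_0^1\frac{du}{1+su^{\beta/4}}=\frac1\rho.\tag{6}$$

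*These limits are unchanged if the weights of $o(d/n)$ devices are replaced by any positive values independent of the data. Moreover, as $\rho\to\infty$,*

$$R_\beta(\rho)-1\sim\begin{cases}\dfrac{(4-\beta)^2}{8(2-\beta)}\,\rho^{-1},&\beta<2,\\[2mm] (\ln\rho)/(2\rho),&\beta=2,\\[1mm] \Gamma(1+\theta)\Gamma(2-\theta)(1-\beta/4)^{\theta}\,\rho^{1-\theta},&2<\beta<4,\\[1mm] 1/\ln\rho,&\beta=4,\\[1mm] \beta/4-1,&\beta>4.\end{cases}\tag{7}$$

All three results are proved in the Appendix.

With equal weights, the ratio corresponding to (6) is $\rho/(\rho-1)$. Hence, for $\beta>4$, an unlimited number of devices is worth exactly $\beta/(\beta-4)$ equally weighted samples per parameter.

The law (5) is not caused by the singularity of $r^{-\beta}$ at the PS, since the nearest $o(d/n)$ devices may be altered freely. The geometry enters only through $\theta$. For devices on a line, such as a road, $\theta=2/\beta$, and the floor appears for every $\beta>2$.

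### B. OTA pre-scaler design

To compare designs, we restore the receiver noise. Let $\mathbf w_\nu$ solve

$$\sum_m\alpha_m\nabla f_m(\mathbf w)+\mathbf z=0,\qquad\mathbf z\sim\mathcal N(0,\nu I_d),$$

where $\mathbf z$ is independent of everything else. It represents the receiver noise left after averaging $T$ rounds, so $\nu\propto N_0/T$. This figure of merit omits the initialization error and the transmission variance of [2], and we make no finite-time claim about the iterates.

Given any design and $Nn>d$, define $\tau>0$ and the leverages $\ell_m$ by

$$\ell_m=\frac{\alpha_m}{\alpha_m+\tau},\qquad\sum_m\ell_m=\frac dn.\tag{8}$$

Then set

$$Q=\frac nd\sum_m\ell_m^2,\qquad\alpha_{\rm eff}=\frac{\tau d}{n}=\sum_m\alpha_m(1-\ell_m).$$

**Proposition 2.** *Let Assumptions 2 and 3 hold with $\Sigma=I$, and let the $\alpha_m>0$ be deterministic. Consider any sequence of systems with $d\to\infty$, $Q$ bounded away from one, and $d\nu/\alpha_{\rm eff}^2$ bounded. Then*

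$$\mathcal E(\mathbf w_\nu)=\frac{\sigma^2+d\nu/\alpha_{\rm eff}^2}{1-Q}+o_P(1).\tag{9}$$

*If $\nu=0$, this holds for every $\Sigma$.*

We discuss two designs in the light of (9).

**1) Minimum noise variance solution.** The receiver noise is governed by $\alpha_{\rm eff}$ rather than $\alpha$, and the two can be far apart. Order the devices by decreasing $\alpha_m$. Since $\alpha_m(1-\ell_m)\le\min\{\alpha_m,\tau\}$, the first $\lfloor d/2n\rfloor$ devices supply at most half of $\alpha_{\rm eff}$. Thus

$$\alpha_{\rm eff}/\alpha\le2\sum_{m>d/2n}p_m.$$

For $\beta>4$ and $d/n\to\infty$, the right side tends to zero in probability, by the summable representation of the weights in Appendix B. Almost all of the received amplitude then does nothing to suppress noise in the model.

**2) Capped solution.** Consider the designs

$$\alpha_m=\min\{\tilde\alpha_m,\bar\alpha\}.\tag{10}$$

The choices $\bar\alpha=\min_m\tilde\alpha_m$ and $\bar\alpha=\infty$ give the two designs of [2]. A similar threshold rule minimizes the one-round aggregation error [14].

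**Corollary 1.** *For every feasible design, there is a capped design with the same $\alpha_{\rm eff}$ and no larger $Q$. Hence it suffices to minimize the leading term of (9) over the single parameter $\bar\alpha$.*

*Proof.* Keep the $\tau$ of the given design, and put $\tilde\ell_m=\tilde\alpha_m/(\tilde\alpha_m+\tau)\ge\ell_m$. Choose $c\in(0,1)$ so that the numbers $\ell'_m=\min\{\tilde\ell_m,c\}$ sum to $d/n$. These are the leverages of (10) with $\bar\alpha=\tau c/(1-c)$, and this design has the same $\tau$. By convexity, and because the two sums agree,

$$\sum_m\ell_m^2-\sum_m\ell_m'^2\ge2\sum_m(\ell'_m-c)(\ell_m-\ell'_m).$$

Each term on the right is nonnegative, since $\ell'_m<c$ implies $\ell'_m=\tilde\ell_m\ge\ell_m$. ∎

If $K$ devices are at the cap, every leverage is at most $d/(nK)$. Therefore $Q\le d/(nK)$ and $\alpha_{\rm eff}\ge(1-d/(nK))\alpha$. Capping many more than $d/n$ devices removes the floor, whereas by Theorem 2 capping $o(d/n)$ devices changes nothing.

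## IV. Numerical Results

Table I evaluates the limit (6). The entries are values of the formula, not simulations.

**Table I. Excess test error in units of $\sigma^2$.**

| Design | $\rho=10$ | $\rho=100$ | $\rho=1000$ | $\rho=\infty$ |
|---|---|---|---|---|
| Zero bias, any $\beta$ | 0.11 | 0.010 | 0.0010 | 0 |
| Minimum noise variance, $\beta=2$ | 0.16 | 0.023 | 0.0033 | 0 |
| Minimum noise variance, $\beta=3$ | 0.25 | 0.074 | 0.029 | 0 |
| Minimum noise variance, $\beta=4$ | 0.37 | 0.18 | 0.12 | 0 |
| Minimum noise variance, $\beta=6$ | 0.69 | 0.54 | 0.51 | 0.5 |

The loss is modest near $\beta=2$, which is consistent with the small bias reported in [2] for $\beta=2.2$. It is already large below the threshold. At $\beta=3$ and $\rho=1000$, the excess error is 29 times that of the zero-bias design.

Capping recovers most of this loss. At $\beta=3$, capping the nearest tenth of the devices gives bounded weights with mean $2.31$ and second moment $7.49$, relative to a cell-edge device. For large $\rho$ the excess error is then about $1.4\sigma^2/\rho$. The noise variance remains about five times smaller than under the zero-bias design.

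## V. Conclusion

The bias of minimum noise variance OTA-FL averages out in a random planar cell exactly when $\beta\le4$. Beyond this threshold, least squares has a sharp error floor for every feature distribution. For high-dimensional Gaussian features, learning slows down from $\beta=2$ onward, and the test error tends to $\max\{1,\beta/4\}$ times its optimal value. Capping the strongest devices removes the floor once they jointly hold many more samples than the model has parameters. We leave open the exact constants for classification losses and for data that depend on location.

## Appendix

### A. Proof of Proposition 1

Strong convexity and smoothness of $\tilde F$ give

$$\mu\|\tilde{\mathbf w}-\mathbf w^*\|\le\|\nabla\tilde F(\mathbf w^*)\|\le L\|\tilde{\mathbf w}-\mathbf w^*\|.$$

The $p_m$ are exchangeable and sum to one, so $\mathbb E[p_1^2]=q_N/N$ and $\mathbb E[p_1p_2]=(1-q_N)/(N(N-1))$. Since $\sum_m\nabla f_m(\mathbf w^*)=0$,

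$$\mathbb E\|\nabla\tilde F(\mathbf w^*)\|^2=\big(\mathbb E[p_1^2]-\mathbb E[p_1p_2]\big)N\kappa^2=\kappa^2v_N.$$

Next apply (3) to $a_1$, conditionally on $s=\sum_{m\ge2}a_m$, so that $\ell=p_1$. Multiplying by $N$ gives

$$1-q_N=\theta\Big(1-\mathbb E\frac N{1+s}\Big).$$

The ratio $N/(1+s)$ is at most one. By the strong law of large numbers it tends to $(1-1/\theta)_+$. Hence $q_N\to(1-\theta)_+$, and $v_N$ has the same limit. ∎

### B. Proof of Theorem 1

Put $A_m=X_m^TX_m$ and $S=\sum_ma_mA_m$. When $S$ is invertible,

$$\tilde{\mathbf w}-\mathbf w^\circ=S^{-1}\sum_ma_mX_m^T\boldsymbol\varepsilon_m.\tag{11}$$

**Part (a).** Here $q_N\to0$. Split $A_m$ into a bounded part and a remainder of arbitrarily small expected norm. The $p$-weighted average of the bounded parts has variance $O(q_N)$. Hence $\sum_mp_mA_m\to n\Sigma$ in $L^1$. Also,

$$\mathbb E\Big\|\sum_mp_mX_m^T\boldsymbol\varepsilon_m\Big\|^2=\sigma^2q_N\,n\operatorname{tr}\Sigma\to0.$$

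The claim follows from (11).

**Part (b).** Now $\theta<1$.

*Step 1: the infinite cell.* Let $T_1<T_2<\cdots$ be the arrival times of a unit-rate Poisson process. The sorted values of $(r_m/r_{\max})^2$ have the law of $(T_m/T_{N+1})_{m\le N}$. A common factor in the weights cancels in (11), so we may take $a_m=T_m^{-1/\theta}$.

These weights are almost surely summable, because $T_m/m\to1$. Since $A_m$ and $X_m^T\boldsymbol\varepsilon_m$ are integrable, both series in (11) converge absolutely almost surely. The limit $S$ is invertible, because $N^{-1}\sum_{m\le N}A_m\to n\Sigma$. Thus (11) converges almost surely, which defines $\tilde{\mathbf w}_\infty$.

*Step 2: singling out one device.* We treat the finite and infinite cells together. For nonnegative measurable $\Psi$,

$$\mathbb E\sum_m\Psi(a_m,A_m,S-a_mA_m)=\mathbb E\int\Psi(a,A,S_0)\,\pi(da),\tag{12}$$

where $A$ is a copy of $A_1$ independent of $S_0$, and:

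- For finite $N$, we use the original i.i.d. weights. Then $S_0$ is the sum over $N-1$ devices and $\pi(da)=N\theta a^{-\theta-1}da$ on $(1,\infty)$.
- For the infinite cell, $S_0$ has the law of $S$ and $\pi(da)=\theta a^{-\theta-1}da$ on $(0,\infty)$. Here (12) is the Mecke equation [15, Thm. 4.1].

In both cases $S_0$ is almost surely invertible. For $\lambda>0$ and $j=1,2$, define the finite quantities

$$M_j(\lambda)=\int\Big(\frac{a\lambda}{1+a\lambda}\Big)^j\pi(da),\qquad\psi(\lambda)=\frac{M_2(\lambda)}\lambda.$$

We need two facts:

$$M_2\ge(1-\theta)M_1,\qquad\psi\text{ is nonincreasing}.\tag{13}$$

For finite $N$, the first follows from (3) with $s=1/\lambda$. For the infinite cell, the same integration by parts has no boundary term and gives equality.

For the second, let $a_0\in\{0,1\}$ be the lower endpoint of the support of $\pi$. Substituting $x=a\lambda$ shows that $\psi(\lambda)$ is a constant multiple of

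$$\lambda^{\theta-1}\int_{a_0\lambda}^\infty\frac{x^{1-\theta}}{(1+x)^2}\,dx,$$

and both factors are nonincreasing.

*Step 3: exchanging a training device with the test device.* Given the weights and features, (11) is centered Gaussian with covariance

$$V=\sigma^2S^{-1}\Big(\sum_ma_m^2A_m\Big)S^{-1}.$$

Let $A'$ be a further independent copy of $A_1$. The expected excess error is $\mathbb E\operatorname{tr}(\Sigma V)=\sigma^2I_0/n$, where

$$I_0=\mathbb E\sum_ma_m^2\operatorname{tr}(A'S^{-1}A_mS^{-1}).$$

Apply (12) conditionally on $A'$, and put $B=S_0^{-1/2}AS_0^{-1/2}$ and $B'=S_0^{-1/2}A'S_0^{-1/2}$. Let $(\lambda_i,\mathbf u_i)$ and $(\lambda'_j,\mathbf u'_j)$ be their nonzero eigenvalues with orthonormal eigenvectors, and let $c_{ij}=(\mathbf u_i^T\mathbf u'_j)^2$. Since $S_0+aA=S_0^{1/2}(I+aB)S_0^{1/2}$,

$$I_0=\mathbb E\int a^2\operatorname{tr}\big(B'B(I+aB)^{-2}\big)\pi(da)=\mathbb E\sum_{i,j}c_{ij}\lambda'_j\psi(\lambda_i).$$

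Because $\psi$ is nonincreasing,

$$\lambda'\psi(\lambda)+\lambda\psi(\lambda')\ge\lambda\psi(\lambda)+\lambda'\psi(\lambda').$$

The pair $(B,B')$ is exchangeable. We multiply this inequality by $c_{ij}$, sum, and take expectations. With (13), this gives

$$I_0\ge\mathbb E\sum_{i,j}c_{ij}M_2(\lambda_i)\ge(1-\theta)\,\mathbb E\sum_{i,j}c_{ij}M_1(\lambda_i).\tag{14}$$

*Step 4: a rank identity.* Let $k=\operatorname{rank}A'$, and let the columns of $Z$ be a basis of the range of $A'$. Define

$$\Pi(S)=S^{-1}Z(Z^TS^{-1}Z)^{-1}Z^TS^{-1},$$

with $\Pi=0$ if $k=0$. This matrix is positive semidefinite and does not depend on the basis. We have

$$k=\operatorname{tr}(\Pi(S)S)=\sum_ma_m\operatorname{tr}(\Pi(S)A_m).$$

So (12) yields

$$\mathbb E[k]=\mathbb E\int a\operatorname{tr}\big(\Pi(S_0+aA)A\big)\,\pi(da).\tag{15}$$

To evaluate the integrand, take $Z=S_0^{1/2}U$ with $U=[\mathbf u'_1,\dots,\mathbf u'_k]$, and put $C=(I+aB)^{-1}$. Then $C(aB)C=C-C^2$. Also $U^TC^2U\succeq(U^TCU)^2$, because $UU^T\preceq I$. The integrand therefore equals

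$$k-\operatorname{tr}\big((U^TCU)^{-1}U^TC^2U\big)\ \le\ k-\operatorname{tr}(U^TCU)=\sum_{i,j}c_{ij}\frac{a\lambda_i}{1+a\lambda_i}.$$

Thus (15) gives $\mathbb E[k]\le\mathbb E\sum_{i,j}c_{ij}M_1(\lambda_i)$. Combining this with (14), we obtain $I_0\ge(1-\theta)\mathbb E[\operatorname{rank}X_1]$, which is (4).

**Part (c).** In the infinite cell $\mathbb E\sum_mp_m^2=1-\theta$, by Proposition 1 and bounded convergence.

If $n\ge d$, give all devices the same fixed matrix of rank $d$. Then $\operatorname{tr}(\Sigma V)=\sigma^2(d/n)\sum_mp_m^2$, and equality follows.

If $n\le d$, let the rows of $X_m$ be $n$ distinct standard basis vectors chosen uniformly, so that $\Sigma=I/d$. Each coordinate of $\tilde{\mathbf w}_\infty$ is a weighted mean over the devices that observe it. Their arrival times form a thinned Poisson process, which in law is a rescaled copy of the original. Each coordinate thus has mean squared error $\sigma^2(1-\theta)$, and equality follows again.

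**Part (d).** Reveal the weights and features to the estimator. Knowing $\nabla\tilde F$ is then equivalent to observing $\tilde{\mathbf w}\sim\mathcal N(\mathbf w^\circ,V)$. Under the prior $\mathbf w^\circ\sim\mathcal N(0,cI)$, the Bayes excess error is

$$\mathbb E\operatorname{tr}\big(\Sigma(V^{-1}+I/c)^{-1}\big).$$

This is a lower bound on the worst-case excess error, and it increases to $\mathbb E\operatorname{tr}(\Sigma V)$ as $c\to\infty$. ∎

### C. Proof of Proposition 2

We use the convex Gaussian min-max theorem [12, Thm. 3], which extends an inequality of Gordon. Let $G$, $\mathbf g$, $\boldsymbol\xi$ have i.i.d. standard normal entries, let $\mathcal S$, $\mathcal U$ be compact, and let $H$ be continuous. Define

$$\Phi=\min_{\mathbf e\in\mathcal S}\max_{\mathbf u\in\mathcal U}\ \mathbf u^TG\mathbf e+H(\mathbf e,\mathbf u),$$

$$\phi=\min_{\mathbf e\in\mathcal S}\max_{\mathbf u\in\mathcal U}\ \|\mathbf e\|\mathbf g^T\mathbf u+\|\mathbf u\|\boldsymbol\xi^T\mathbf e+H(\mathbf e,\mathbf u).$$

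Then $\Pr(\Phi<c)\le2\Pr(\phi\le c)$ for all $c$. If both sets are convex and $H$ is convex-concave, then also $\Pr(\Phi>c)\le2\Pr(\phi\ge c)$.

*Step 1: reduction to a scalar problem.* Index the $Nn$ samples by $j$. For a sample of device $m$, put $b_j=\alpha_m/\tau$ and $\ell_j=b_j/(b_j+1)$. Then $\sum_j\ell_j=d$ and $\sum_j\ell_j^2=dQ$. Let $\omega=d\nu/\alpha_{\rm eff}^2$. After multiplying the objective by $n/\tau$, we see that $\mathbf e=\mathbf w_\nu-\mathbf w^\circ$ minimizes

$$J(\mathbf e)=\frac12\sum_jb_j(\varepsilon_j-\mathbf x_j^T\mathbf e)^2-\sqrt{d\omega}\,\mathbf x_0^T\mathbf e,$$

where $\mathbf x_0$ is another independent standard normal vector. We must show that

$$\|\mathbf e\|^2=r_*^2+o_P(1),\qquad r_*^2=\frac{\sigma^2Q+\omega}{1-Q}.$$

Let $G$ have rows $-\mathbf x_0^T,-\mathbf x_1^T,\dots$, and fix $u_0=\sqrt{d\omega}$. Then

$$J(\mathbf e)=\max_{u_1,u_2,\dots}\ \mathbf u^TG\mathbf e+\sum_{j\ge1}\Big(u_j\varepsilon_j-\frac{u_j^2}{2b_j}\Big).$$

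We apply the theorem conditionally on the $\varepsilon_j$. To do so, restrict $\mathbf u$ to a ball and let its radius grow. For each realization, the maximizers in both problems are bounded uniformly over a compact $\mathcal S$. Both values are therefore eventually constant, and the two inequalities pass to the limit.

On the sphere $\|\mathbf e\|=r$, the direction $-\boldsymbol\xi$ is optimal in the auxiliary problem for every $\mathbf u$. Use

$$-r\|\boldsymbol\xi\|\|\mathbf u\|=\sup_{t>0}\Big(-\frac{tr^2\|\boldsymbol\xi\|^2}2-\frac{\|\mathbf u\|^2}{2t}\Big)$$

and maximize over the $u_j$, $j\ge1$. The auxiliary value on this sphere is $\frac d2\sup_{t>0}W(r,t)$, where

$$W(r,t)=\frac1d\sum_j\frac{b_jt}{b_j+t}(\varepsilon_j+rg_j)^2-\frac{tr^2\|\boldsymbol\xi\|^2}d-\frac\omega t+2rg_0\sqrt{\frac\omega d}.$$

*Step 2: estimates at $t=1$.* The function $W$ is concave in $t$. The map $t\mapsto b_jt/(b_j+t)$ has value $\ell_j$ and derivative $\ell_j^2$ at $t=1$. For $t\ge1/2$, its second derivative is at most $16\ell_j^2$ in absolute value.

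Since $\sum_j\ell_j^4\le\sum_j\ell_j^2\le d$, Chebyshev's inequality applies to the coefficients of $1$, $r$ and $r^2$. Uniformly over $r^2\le r_*^2+1$, it gives

$$W(r,1)=\sigma^2-\omega+o_P(1),\qquad\partial_tW(r,1)=(1-Q)(r_*^2-r^2)+o_P(1).\tag{16}$$

It also gives a constant $C_0\ge2$ such that, with probability tending to one, $\partial_t^2W\ge-C_0$ for these $r$ and all $t\ge1/2$.

*Step 3: locating the minimizer.* Suppose $1-Q\ge c_0>0$. Fix $\delta\in(0,1)$, and put $\Delta=(c_0\delta)^2/(2C_0)<\delta$. Consider

$$\mathcal S_1=\{\|\mathbf e\|^2\le r_*^2-\delta\}\cup\{\|\mathbf e\|^2=r_*^2+\delta\},\qquad\mathcal S_2=\{\|\mathbf e\|^2\le r_*^2+\Delta/2\}.$$

For radii occurring in $\mathcal S_1$, take $t=1\pm c_0\delta/C_0$, with the sign of $r_*^2-r^2$. Taylor's formula and (16) give

$$\sup_tW\ge\sigma^2-\omega+\Delta-o_P(1).$$

At $r^2=r_*^2+\Delta/2$, the slope in (16) is negative with probability tending to one. Bounding $W$ by its tangent at $t=1$ over all $t>0$ then gives

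$$\sup_tW\le\sigma^2-\omega+\Delta/2+o_P(1).$$

Apply the first min-max inequality to $\mathcal S_1$ and the second to the convex set $\mathcal S_2$. With probability tending to one,

$$\min_{\mathcal S_1}J>\min_{\mathcal S_2}J.$$

On this event the minimizer of $J$ is not in $\mathcal S_1$. Nor can it have $\|\mathbf e\|^2>r_*^2+\delta$. Otherwise the segment from it to the minimizer over $\mathcal S_2$ would cross $\mathcal S_1$, contradicting the convexity of $J$. Hence $|\|\mathbf e\|^2-r_*^2|<\delta$, which proves (9).

When $\nu=0$, the substitution $\mathbf e\mapsto\Sigma^{1/2}\mathbf e$ reduces a general covariance to the identity. ∎

### D. Proof of Theorem 2

Put $D=d/n$ and $\ell_m(s)=a_m/(a_m+s)$. Let $s_N$ be the deterministic solution of $N\mathbb E[\ell(s_N)]=D$. Since $0\le\ell\le1$, both $\sum_m\ell_m(s_N)$ and $\sum_m\ell_m(s_N)^2$ have variance at most $D$. Hence

$$\sum_m\ell_m(s_N)=D+o_P(D),\qquad\sum_m\ell_m(s_N)^2=N\mathbb E[\ell(s_N)^2]+o_P(D).$$

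Both statements remain true if $o(D)$ weights are altered.

Let $\tau$ solve (8) for the weights $a_m$. The differences $\ell_m(\tau)-\ell_m(s_N)$ all have the same sign, so

$$\sum_m|\ell_m(\tau)^2-\ell_m(s_N)^2|\le2\Big|D-\sum_m\ell_m(s_N)\Big|=o_P(D).$$

Together with (3), this gives

$$1-Q=\theta\Big(1-\frac1{(1+s_N)\,\mathbb E[\ell(s_N)]}\Big)+o_P(1).\tag{17}$$

If $\rho<\infty$, then $s_N$ tends to the root $s$ in (6), since that integral equals $\mathbb E[\ell(s)]$. The right side of (17) tends to $\theta(1-\rho/(1+s))$, which is positive by (3).

If $\rho=\infty$, then $s_N\to\infty$. Monotone convergence gives $(1+s_N)\mathbb E[\ell(s_N)]\to\mathbb E[a]$, so the right side of (17) tends to $\min\{\theta,1\}$.

In both cases, Proposition 2 with $\nu=0$, applied conditionally on the weights, yields (5) and (6).

It remains to prove (7). The case $\beta>4$ follows from the limit just computed. In general $R_\beta-1=Q/(1-Q)$, where now $Q=\rho\,\mathbb E[\ell^2]$ and

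$$\mathbb E[\ell^2]=\theta s^{-\theta}\int_{1/s}^\infty\frac{x^{1-\theta}}{(1+x)^2}\,dx.$$

For $\beta<4$ we have $s\,\mathbb E[\ell]\to\mathbb E[a]$, and so $s\sim\rho/(1-\beta/4)$. As $s\to\infty$,

$$\mathbb E[\ell^2]\sim\begin{cases}\dfrac{\theta}{\theta-2}\,s^{-2},&\theta>2,\\[2mm] 2s^{-2}\ln s,&\theta=2,\\[1mm] \Gamma(1+\theta)\Gamma(2-\theta)\,s^{-\theta},&1<\theta<2.\end{cases}$$

Substitution gives the first three cases of (7). For $\beta=4$, we have $\mathbb E[\ell]=\ln(1+s)/s$ and $\mathbb E[\ell^2]=1/(1+s)$. Hence $Q\sim1/\ln s\sim1/\ln\rho$. ∎
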